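# Statistically Sound Proofs of Learning Cannot Be Succinct

Claude

*Autonomous unpublished manuscript*

## Abstract

Ngo and Kim [NK26] showed that an adaptive statistical query (SQ) algorithm can be certified to a verifier who holds very few samples, and asked whether verification can also be fast. A fast verifier needs both few samples and a short proof. We prove unconditional lower bounds on this pair of resources. They allow private coins, any number of rounds, and unbounded computation.

For a $K$-wise independent hypothesis class on a large domain, proving that some hypothesis fits the data takes $\tilde\Omega(K)$ prover bits or verifier samples. For classes such as circuits of a given size, no protocol beats sending the model or learning it again by more than a polylogarithmic factor. On a domain of size $N$, we give a distribution property in $\mathsf{NC}$ whose verification costs $\tilde\Omega(N^2/s)$ whenever the honest prover uses $s\ge N$ samples. Finally, for $k$-query SQ algorithms and verifiers with $\log k\ll m\ll\sqrt k$ samples, the optimal length of the prover's message is $\tilde\Theta(k/m)$.

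## 1 Introduction

A user who is told that a large model fits their data has two obvious ways to check the claim. They can train a model themselves, which takes roughly one sample per parameter. Or they can download the model and test it, which takes at least one bit per parameter. Proof systems for learning [GRSY21, MS23] offer the hope of a third option that is cheap in both resources.

Ngo and Kim [NK26] obtained the saving in samples for SQ algorithms. Their publicly-verifiable Certificates of Statistical Validity (pvCSVs) let a verifier check $k$ adaptive queries using $O(\log k)$ samples. The certificate lists all $k$ answers, however, and the verifier replays the algorithm. They raise the question of saving time as well.

For ordinary computation, interaction gives such savings without cryptography: shallow circuits have short, statistically sound interactive proofs [GKR15]. Herman and Rothblum [HR24] carried this over to distributions on $N$ elements, with samples and communication $\tilde O(N^{0.99})$. In the other direction, Chiesa and Gur [CG18] showed that a public-coin proof with $c$ bits and $m$ samples can be replaced by a tester with $O(cm)$ samples. That argument can only show that $c+m$ is at least the square root of the testing complexity, and they show that it fails for private coins.

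**This Work.** We show that for basic learning claims the third option does not exist. Our main tool turns an honest prover that is slightly uncertain about the data into a successful cheating prover. In learning, such uncertainty is hard to remove. A prover with finitely many samples has it automatically, and on a large domain the verifier cannot tell whether the prover has it.

### 1.1 Our Contributions

Throughout, $c$ counts the bits sent by the prover, $m$ the verifier's samples, and $s$ the honest prover's samples. The verifier's own messages are free.

**Proofs that a Model Fits.** Let $\mathrm{opt}_{\mathcal H}(\mathcal D)$ be the least classification error on $\mathcal D$ of a hypothesis in $\mathcal H$. Call $\mathcal H$ *$K$-wise independent* if some distribution over $\mathcal H$ labels every $K$ points uniformly.

**Theorem 1 (Informal).** *Let $\mathcal H$ be $K$-wise independent on a domain of size at least $K^2+C\log|\mathcal H|$. Every statistically sound interactive proof that accepts when $\mathrm{opt}_{\mathcal H}\le1\%$ and rejects when $\mathrm{opt}_{\mathcal H}\ge49\%$ has*
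$$c+m=\Omega(K/\log^3K).$$

Each of the two obvious protocols costs $O(\log|\mathcal H|)$. So the optimal cost is $\tilde\Theta(W)$ for circuits with $W$ gates, and $\tilde\Theta(d)$ for parities on $d$ bits. The bound holds even if the honest prover knows the distribution exactly.

**Short Proofs Need More Data than Learning.** On a small domain, the protocol of [HR24] does beat the obvious ones. We show that the prover has to pay for any such saving with extra data.

**Theorem 2 (Informal).** *There is a property of distributions on $N$ elements, decidable in logspace-uniform $\mathsf{NC}$, for which every statistically sound interactive proof whose honest prover uses $s\ge N$ samples has*
$$(c+m)\cdot s=\tilde\Omega(N^2).$$
*Soundness is only required for distributions that are $1/5$-far from the property.*

A prover with $\tilde O(N)$ samples can learn the entire distribution. Yet it cannot bring the verifier's cost below $N/\mathrm{polylog}\,N$.

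**The Length of Certificates for SQ Algorithms.** We then return to the setting of [NK26], with constant tolerance.

**Theorem 3 (Informal).** *Let $C\log k\le m\le\sqrt k/C$. Given a common random string, every deterministic $k$-query SQ algorithm has a statistically sound certificate of $O(k\log k/m)$ bits, from which a verifier with $m$ samples recovers a valid hypothesis. For some such algorithm, every protocol needs $\Omega(k/m)$ prover bits, even if the prover is trusted.*

In particular, the $O(k)$-bit certificates of [NK26] are optimal up to a factor $\log k$ at their sample complexity. Neither interaction nor cryptography improves on this.

### 1.2 Technical Overview and Discussion of Results

Theorems 1 and 2 come from one simulation lemma.

**Lemma 4 (Informal).** *Suppose the prover holds a $K$-wise uniform string $z$ and sends $\ll\eta K$ bits, while the verifier reads $\ll K$ bits of an $\eta$-noisy copy of $z$. Then some cheating prover is almost as convincing when the verifier's string is uniformly random.*

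**Building the Cheating Prover.** For each partial transcript, consider the probability that the honest prover plays its part of that transcript, as a function of $z$. We keep the low-degree Fourier coefficients of this function and apply noise. The resulting polynomials satisfy all the linear constraints of a prover strategy on the whole cube, and they give exactly the honest acceptance probability. Their only defect is that they can be negative.

**Noise Restores Positivity.** Each of these polynomials has nonnegative correlation with squares of low-degree polynomials. We extend this to squares of noise-smoothed bounded functions. Cauchy–Schwarz then shows that one more small dose of noise replaces the ratio $\|u\|_1/\mathbb E u$ by its square root. The ratio may start out exponentially large, but after $O(\log K)$ doses it is close to $1$. At that point the negative part is negligible.

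**Where the Noise Comes From.** On a large domain the verifier never sees the same point twice. It therefore cannot tell fresh label noise from a fixed corruption of the labels that the prover does not know. This gives Theorem 1. For Theorem 2, we let the label bias at each point depend smoothly on about $s/N$ hidden bits. The prover's samples can then be generated from a noisy copy of those bits.

**Forcing an SQ Learner to Overfit.** Theorem 3 uses a separate argument. We design a distribution in which an example stops carrying labels once the algorithm's path fits it unusually well. Any path computed from $m\ll\sqrt k$ examples overfits them, except with probability $e^{-\Omega(k/m)}$. A $c$-bit message offers only $2^c$ attempts.

**Scope.** Theorems 1 and 2 concern statistical soundness only. They do not rule out cryptographic arguments such as [Kil92, HR25a]. Theorem 2 is tight up to logarithmic factors for $s=\tilde O(N)$; we prove no matching protocol for larger $s$. Theorem 3 counts everything the prover sends, including any description of the hypothesis. Its hard algorithm has a long output and a very large domain, and we leave the case of one-bit outputs open.

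### 1.3 Related Works

**Proof Systems for Learning and Statistics.** The lower bounds in [GRSY21, MS23] concern the verifier's samples regardless of proof length. They cannot give Theorem 1, since $O(1)$ samples suffice there once the model is sent. Herman and Rothblum [HR25b] show that for several testable properties the honest prover needs a linear number of samples. Theorem 2 gives a superlinear requirement that depends on proof length.

The abstract of [HR24] describes its prover's sample complexity as quasi-linear. For our property, verifier cost $N^{1-a}$ forces $\tilde\Omega(N^{1+a})$ prover samples, so $N\,\mathrm{polylog}\,N$ samples cannot suffice for it. Our circuits decide the property exactly, and compute the distance to it up to a cap of $\Theta(1/\log N)$.

For proofs of proximity to strings, lower bounds are known for bounded rounds [RVW13] and under cryptographic assumptions [KR15].

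**Bounded Independence and Noise.** This combination is a standard tool in pseudorandomness [HLV18, FK18]. Truncating a planted distribution to low degree is the idea of pseudo-calibration [BHK+19], and low-degree approximation drives the lower bounds for convex relaxations in [LRS15, KMR17]. The closest work in technique is the recent preprint [ELB26], which derives exponential lower bounds for linear and semidefinite formulations from bounded independence and noise. Our proofs do not use its results. Lemma 4 can also be viewed as an unconditional, interactive analogue of the leakage lemma of Gentry and Wichs [GW11].

**Adaptive Data Analysis.** The lower bound in Theorem 3 is a fingerprinting argument in the tradition of [Tar08, HU14, SU15]. The analysts in [HU14, SU15] know secrets about the distribution, a feature examined in [Eld16, NST23]. We need a fixed public algorithm, and an exponentially small success probability. The upper bound adapts the compression scheme of Braverman and Rao [BR14].

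## 2 Preliminaries

Logarithms are base $2$ unless written $\ln$. The letter $C$ denotes a sufficiently large absolute constant, which may change between statements.

### 2.1 Proof Systems for Statistical Learning

**Definition 2.1 (Protocol).** In a *$(c,m)$-protocol*, the verifier holds private coins and $m$ i.i.d. samples from $\mathcal D$. There are $c$ rounds. In each, the verifier sends an arbitrary finite string and the prover replies with one bit. The verifier then produces its output. Both parties are computationally unbounded.

Any protocol in which the prover sends at most $c$ bits, in prefix-free messages, can be written in this form.

A protocol is an *interactive proof* for a promise problem if two conditions hold. On every yes-instance, some prover is accepted with probability at least $2/3$. On every no-instance, every prover is accepted with probability at most $1/3$. The honest prover *uses $s$ samples* if it is a single strategy whose only access to $\mathcal D$ is its own $s$ i.i.d. samples.

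Let $\mathcal X$ have $N$ elements. For $p\in[-1,1]^{\mathcal X}$, let $\mathcal D_p$ be the distribution of $(i,y)$, where $i\in\mathcal X$ is uniform and $y\in\{\pm1\}$ has mean $p_i$.

**Definition 2.2 (Fit problem).** Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$, $0<\alpha\le1/8$ and $0<\gamma\le1/4$, with $\ln|\mathcal H|+5\le2\gamma^2N$. In the *$(\alpha,\gamma)$-fit problem*, $\mathcal D_p$ is a yes-instance if $\mathrm{opt}_{\mathcal H}(\mathcal D_p)\le\alpha$, and a no-instance if $\mathrm{opt}_{\mathcal H}(\mathcal D_p)\ge1/2-\gamma$.

**Fact 2.3.** *If the $p_i$ are independent with mean zero, then $\mathcal D_p$ is a no-instance with probability at least $0.99$.*

Indeed, the error of $h$ is $1/2-\sum_ih_ip_i/(2N)$. By Hoeffding's inequality, the failure probability is at most $|\mathcal H|e^{-2\gamma^2N}\le e^{-5}$.

### 2.2 The Statistical Query Model

A $\tau$-accurate oracle answers a Boolean query $q$ with a number within $\tau$ of $\mathbb E_{\mathcal D}q$. Following [NK26], a *learning goal* assigns to each $\mathcal D$ a set $\mathcal G(\mathcal D)$ of valid hypotheses. A deterministic algorithm *$\tau$-SQ learns* $\mathcal G$ if its output is valid for every $\mathcal D$ and every $\tau$-accurate oracle.

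### 2.3 Analysis on the Cube

Inner products and norms on $\{\pm1\}^n$ use the uniform measure. We write $x^S=\prod_{i\in S}x_i$ and $f_\pm=\max(\pm f,0)$.

We write $x\sim\mathsf N_\eta(z)$ if $x$ is obtained by multiplying the bits of $z$ by independent signs of mean $e^{-\eta}$. The operator $T_\eta f(z)=\mathbb E_{x\sim\mathsf N_\eta(z)}f(x)$ is self-adjoint and multiplies $x^S$ by $e^{-\eta|S|}$.

We also use the standard Schur product bound. Multiplying each entry $(S,T)$ of a matrix by $\langle\phi_S,\psi_T\rangle$ increases its operator norm by a factor of at most $\max_S\|\phi_S\|\cdot\max_T\|\psi_T\|$.

## 3 From Uncertain Provers to Cheating Provers

For a large integer $D$, set $H=1+\ln D$ and $d=d(D)=\lfloor D/(512H^2)\rfloor$.

### 3.1 A Smooth Degree Cutoff

Truncating a bounded function to low degree can make it very large on rare inputs. The first lemma shows that, with a smooth cutoff, polynomials of slightly smaller degree cannot concentrate on those inputs. The cutoff is the classical iterated convolution of boxes [Hör83, §1.3].

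**Lemma 3.1.** *There is $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,D/2]$ and to $0$ on $[D,\infty)$, with the following property. Let $(a_S)$ be real numbers such that the matrix $(a_{S\triangle T})_{|S|\le2D,\,|T|\le d}$ has operator norm at most $1$. Then $g=\sum_S\chi(|S|)a_Sx^S$ satisfies*
$$\|gr\|_2\le D\|r\|_2\qquad\text{whenever }\deg r\le d.$$

*Proof.* Let $\beta_j$ be the uniform density on $[-w_j,w_j]$, where $w_j=D/(4jH)$. Set
$$\chi=\mathbf 1_{(-\infty,3D/4]}*\beta_1*\cdots*\beta_d.$$
Since $\sum_jw_j\le D/4$, this function takes the stated values.

Let $\nabla F(y)=F(y-2)-F(y)$, and note that $\|\nabla\beta_j\|_1\le2/w_j$. Placing one difference on each of the first $t$ boxes gives
$$\|\nabla^t\chi\|_\infty\le t!\,(8H/D)^t\qquad(t\le d).$$

In the Fourier basis, the map $r\mapsto gr$ has entries $\chi(|S\triangle T|)a_{S\triangle T}$, and its rows with $|S|>2D$ vanish. Consider the block with $|S|=k\le2D$ and $|T|=l\le d$. There $|S\triangle T|=k+l-2|S\cap T|$, so Newton's formula gives
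$$\chi(|S\triangle T|)=\sum_{t=0}^{l}\binom{|S\cap T|}{t}\nabla^t\chi(k+l).$$

The binomial coefficient is the inner product of the indicator vectors of the $t$-subsets of $S$ and of $T$. The product of their lengths is $\sqrt{\binom kt\binom lt}\le(2Dd)^{t/2}/t!$. By the Schur product bound, the block has norm at most
$$\sum_t\big(8H\sqrt{2d/D}\big)^t\le\sum_t2^{-t}\le2.$$
The whole matrix therefore has norm at most $2\sqrt{(2D+1)(d+1)}\le D$. ∎

### 3.2 Noise Restores Positivity

Call $u:\{\pm1\}^n\to\mathbb R$ *$D$-admissible* if $\|u\|_2\le D^2$ and
$$0\le\langle u,r^2\rangle\le\|r\|_2^2\qquad\text{whenever }\deg r\le D.$$
Noise preserves admissibility. It contracts the norm, and $T_\delta(r^2)$ is an average of squares of polynomials with the same degree and norm as $r$.

**Lemma 3.2.** *Let $u$ be $D$-admissible, let $|h|\le1$, and let $p=T_\delta h$. Then*
$$\langle T_\delta u,p^2\rangle\ge-D^4e^{-\delta d}.$$

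*Proof.* Write $v=T_\delta u$. Let $r$ be the part of $p$ of degree at most $d$, and let $g=\sum_S\chi(|S|)\hat p(S)x^S$. Then $\|r\|_2\le1$, and both $\|p-r\|_2$ and $\|g-r\|_2$ are at most $e^{-\delta d}$. We pair $v$ with each term of the identity
$$p^2=r^2+r(g-r)+p(p-r)+r(p-g).$$

- The first term contributes a nonnegative amount.
- On polynomials of degree at most $D$, the form $(r_1,r_2)\mapsto\langle v,r_1r_2\rangle$ is positive semidefinite with norm at most $1$. So the second term contributes at most $e^{-\delta d}$ in absolute value.
- Since $|p|\le1$, the third contributes at most $D^2e^{-\delta d}$ in absolute value.
- Multiplication by $p$ is a contraction with matrix $(\hat p(S\triangle T))$, so Lemma 3.1 gives $\|r(p-g)\|_2\le1+D$. Every monomial of $r(p-g)$ has degree greater than $D/2-d\ge d$. As $v=T_\delta u$, the fourth term contributes at most $D^2(1+D)e^{-\delta d}$ in absolute value.

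Summing these bounds proves the claim. ∎

**Lemma 3.3 (Positivity).** *If $u$ is $D$-admissible and $0<\eta\le1$, then*
$$\mathbb E(T_\eta u)_-\le2D^{-2}\,\mathbb Eu+\zeta,\qquad\text{where }\ \zeta=2D^6\exp\Big(-\frac{\eta D}{C\log^3D}\Big).$$

*Proof.* Set $J=\lceil4\log D\rceil$, $\delta=\eta/(J+1)$ and $\xi=D^4e^{-\delta d}$. Let $M=\mathbb Eu\ge0$. For $0\le j\le J$, let $u_j=T_{(j+1)\delta}u$ and $\ell_j=\|u_j\|_1$.

Fix $j<J$ and take $p=T_\delta\,\mathrm{sign}(u_{j+1})$. Then
$$\langle u_j,1\rangle=M,\qquad\langle u_j,p\rangle=\ell_{j+1},\qquad\langle u_j,p^2\rangle\le\ell_j.$$
For real $a,b$, we have $a+bp=(|a|+|b|)\,T_\delta h$ for some $|h|\le1$. Lemma 3.2, applied to $T_{j\delta}u$, therefore gives $\langle u_j,(a+bp)^2\rangle\ge-2\xi(a^2+b^2)$. So the quadratic form
$$(M+2\xi)a^2+2\ell_{j+1}ab+(\ell_j+2\xi)b^2$$
is nonnegative, which means
$$\ell_{j+1}^2\le(M+2\xi)(\ell_j+2\xi).\tag{1}$$

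Put $\epsilon=D^{-2}$, $M'=M+2\xi/\epsilon$ and $R_j=\max(1,\ell_j/M')$. Since $2\xi\le\epsilon M'$, inequality (1) gives $R_{j+1}^2\le(1+\epsilon)R_j$. Also $\ell_0\le D^2$, so $R_0\le e^{\delta d}\le e^D$. Iterating,
$$R_J\le(1+\epsilon)R_0^{2^{-J}}\le(1+\epsilon)e^{D^{-3}}\le1+3\epsilon.$$
Finally, $u_J=T_\eta u$, and $\mathbb E(u_J)_-=(\ell_J-M)/2\le2\epsilon M+2\xi/\epsilon$. ∎

### 3.3 The Cheating Prover

In this subsection the verifier has query access to a string $x\in\{\pm1\}^n$ in place of samples.

**Lemma 3.4 (Formal Statement of Lemma 4).** *Let $\mu$ be a $K$-wise uniform distribution on $\{\pm1\}^n$, where $K\ge2$, and let $0<\eta\le1$. Let $V$ make at most $q$ adaptive queries and receive $c$ bits, where*
$$q\le\frac{K}{C\log^2K}\qquad\text{and}\qquad c+\log K\le\frac{\eta K}{C\log^3K}.$$
*For every family of provers $(P_z)$ there is a family $(\tilde P_x)$ with*
$$\Pr_{x\text{ uniform}}\big[V^x\text{ accepts }\tilde P_x\big]\ \ge\ \Pr_{z\sim\mu,\ x\sim\mathsf N_\eta(z)}\big[V^x\text{ accepts }P_z\big]-0.01.$$

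*Proof.* The hypotheses force $K$ to be large. Set $D_1=\lfloor K/4\rfloor$ and $D=\lfloor K/32\rfloor$. Then $q\le d(D_1)$ and $2D+q\le D_1/2$. Let $\chi$ be the cutoff of Lemma 3.1 for $D_1$.

*Weights of histories.* A history of depth $j$ is a sequence $t=(v_1,b_1,\dots,v_j,b_j)$ of verifier strings and prover bits. Its probability factors as $\pi_t(z)w_t(x)$. Here $\pi_t(z)$ is the probability that $P_z$ sends these bits when fed these strings, and $w_t(x)$ is the probability that $V^x$ sends these strings when fed these bits. We have
$$\pi_{tv0}+\pi_{tv1}=\pi_t,\qquad w_{tv0}=w_{tv1},\qquad\sum_vw_{tv0}=w_t.$$
In particular, the $w_t$ of depth $j$ sum to $2^j$.

For fixed coins and fixed prover bits, $V$ is a decision tree of depth at most $q$. So each $w_t$ is a nonnegative combination of indicators of subcubes of codimension at most $q$. At depth $c$, the same holds for the weight $w_t^{\rm acc}\le w_t$ that also requires acceptance.

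*A signed strategy.* Define
$$a_{t,S}=\mathbb E_\mu[\pi_t(z)z^S],\qquad g_t=\sum_S\chi(|S|)a_{t,S}x^S,\qquad f_t=T_\eta g_t.$$
By $K$-wise uniformity, $f_\emptyset=1$. By linearity, $f_{tv0}+f_{tv1}=f_t$. If $\deg\varphi\le D_1/2$, then $\langle g_t,\varphi\rangle=\mathbb E_\mu[\pi_t\varphi]$, and hence
$$\langle f_t,\varphi\rangle=\mathbb E_{z\sim\mu,\,x\sim\mathsf N_\eta(z)}\big[\pi_t(z)\varphi(x)\big].\tag{2}$$
Thus $\sum_t\langle f_t,w_t\rangle=1$ at every depth. At depth $c$, the sum $\sum_t\langle f_t,w_t^{\rm acc}\rangle$ equals the honest acceptance probability.

*The negative part is small on every subcube.* Fix $t$ and a subcube $A$ that fixes a set $I$ of at most $q$ coordinates. Let $T'$ apply the noise only to $I$. Let $u$ be the restriction of $T'g_t$ to $A$, viewed as a function of the other coordinates. The restriction of $f_t$ to $A$ is then $T_\eta u$. We check that $u$ is $D$-admissible.

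Monomials of degree at most $2D_1$ are orthonormal under $\mu$, and $0\le\pi_t\le1$. So $(a_{t,S})$ satisfies the hypothesis of Lemma 3.1. Take $r$ in that lemma to be the indicator of any subcube fixing $I$. It shows that the restriction of $g_t$ to that subcube has norm at most $D_1$. Since $u$ is an average of such restrictions, $\|u\|_2\le D_1\le D^2$.

Next let $\lambda=2^{|I|}T'\mathbf 1_A$, a nonnegative function of the coordinates in $I$ with mean $1$. If $r$ has degree at most $D$ in the other coordinates, then
$$0\le\langle u,r^2\rangle=\langle g_t,\lambda r^2\rangle=\mathbb E_\mu[\pi_t\lambda r^2]\le\mathbb E_\mu[\lambda r^2]=\|r\|_2^2.$$

So Lemma 3.3 applies, and gives
$$\mathbb E[\mathbf 1_A(f_t)_-]\le2D^{-2}\,\mathbb E[\mathbf 1_Af_t]+\zeta\,\mathbb E[\mathbf 1_A].$$
Taking nonnegative combinations replaces $\mathbf 1_A$ by $w_t$. Summing over histories of depth $j$,
$$\sum_t\mathbb E[w_t(f_t)_-]\le2D^{-2}+2^j\zeta.\tag{3}$$

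*Rounding to a strategy.* After $(t,v)$, let $\tilde P_x$ send $b$ with probability $\rho_b$ proportional to $(f_{tvb}(x))_+$. If both positive parts vanish, it sends a uniform bit. In either case,
$$\sum_b|f_t\rho_b-f_{tvb}|\le2\sum_b(f_{tvb})_-.$$
Let $\tilde\pi_t(x)$ be the weights of $\tilde P_x$, and let $e_j=\sum_t\mathbb E[w_t|\tilde\pi_t-f_t|]$, summed over depth $j$. Then $e_0=0$. The triangle inequality and (3) give
$$e_{j+1}\le e_j+4D^{-2}+2^{j+2}\zeta.$$
Hence $e_c\le4cD^{-2}+2^{c+2}\zeta\le0.01$. The two acceptance probabilities differ by at most $e_c$. ∎

## 4 Lower Bounds for Proofs of Learning

### 4.1 Large Domains

**Theorem 4.1 (Formal Statement of Theorem 1).** *Let $\mathcal H$ be $K$-wise independent on $N\ge K^2$ points, with $K\ge2$. Every interactive proof for the $(\alpha,\gamma)$-fit problem satisfies*
$$m>\frac K{C\log^2K}\qquad\text{or}\qquad c+\log K>\frac{\alpha K}{C\log^3K}.$$

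*Proof.* Suppose both inequalities fail. Let $\mu$ be a $K$-wise uniform distribution on $\mathcal H$. Define $\eta$ by $e^{-\eta}=1-2\alpha$, so that $\alpha\le\eta\le1$. For each $z\in\mathcal H$, the distribution $\mathcal D_{(1-2\alpha)z}$ is a yes-instance. Let $P_z$ be its honest prover.

Now keep $P_z$, but draw $x\sim\mathsf N_\eta(z)$ and give the verifier samples from $\mathcal D_x$. Conditioned on its $m$ points being distinct, the joint law of $z$ and the verifier's samples is unchanged. A point repeats with probability at most $m^2/(2N)\le0.01$. So the verifier accepts with probability at least $2/3-0.01$.

Samples from $\mathcal D_x$ can be generated with $m$ queries to $x$. By Lemma 3.4, some prover is accepted on $\mathcal D_x$ with probability at least $2/3-0.02$ when $x$ is uniform. By Fact 2.3 and soundness, that probability is at most $1/3+0.01$. This is a contradiction. ∎

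**Examples.** For a random polynomial $F$ of degree less than $K$ over $\mathbb F_{2^n}$, the labels $(-1)^{\mathrm{Tr}F(u)}$ are $K$-wise uniform.

- These functions have circuits of size $O(Kn^2)$. For circuits with $W$ gates on $n=\lceil3\log W\rceil$ inputs, we get $c+m=\Omega(W/\log^5W)$.
- They are also the parities of the $Kn$ bits of $(1,u,\dots,u^{K-1})$. For parities on $d$ bits, take $n=\lceil3\log d\rceil$ and the uniform marginal on these vectors. We get $c+m=\Omega(d/\log^4d)$.

### 4.2 Provers with Bounded Data

We now allow any domain size, and bound the prover's samples instead. Take $N$ large, and set
$$\kappa=\alpha/1000,\qquad k_0=\lceil6s/N+2\log N\rceil.$$
Let $L$ be the least odd integer that is at least $\max\{\kappa^{-4},\,256k_0\ln N/(\alpha\kappa)^2\}$. Let $a=1/(10L)$ and $\eta=\ln(1+2a)\ge1/(6L)$. Under $\mathsf N_\eta$, each bit flips with probability at most $a$.

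For a block $y\in\{\pm1\}^L$, let $\sigma(y)=\sum_jy_j$. We define a bias $p(y)$ as an odd function of $\sigma(y)$:

- it is $0$ for $|\sigma|\le\kappa\sqrt L$;
- it is $1-\alpha/2$ for $\sigma\ge2\kappa\sqrt L$;
- it is linear in between.

For a given $k\le k_0$, let $\Lambda_y$ be the law of $k$ independent signs of mean $p(y)$. The next lemma generates these labels from a noisy copy of the block.

**Lemma 4.2.** *There are distributions $M_z^+$ on $\{\pm1\}^k$ with the following property. Fix a sign $h$. Let $z$ be uniform subject to $\mathrm{sign}\,\sigma(z)=h$, and let $x\sim\mathsf N_\eta(z)$. Then the laws of $(x,\omega)$ for $\omega\sim M_z^+$ and for $\omega\sim\Lambda_x$ are at total variation distance $O(N^{-2})$.*

*Proof.* Write $\beta=N^{-2}$. In this proof, $\|\cdot\|$ is the $\ell_1$ norm of a signed measure.

*Nearby blocks give similar labels.* Flipping one bit changes a label probability by at most $1/(\kappa\sqrt L)$, and label probabilities are at least $\alpha/4$. So each label's log-likelihood ratio has magnitude at most $\epsilon=4/(\alpha\kappa\sqrt L)$ and mean at most $2\epsilon^2$. We have $k\epsilon^2\le1/(16\ln N)$. By Hoeffding's inequality, the total log-likelihood ratio exceeds $1$ with probability at most $\beta$.

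Thus $\|(\Lambda_{y'}-e\Lambda_y)_+\|\le\beta$ for neighboring blocks $y,y'$. Let $z^R$ denote $z$ with the bits in $R$ flipped. Chaining gives
$$\|(\Lambda_{z^R}-e^{|R|}\Lambda_z)_+\|\le e^{|R|}\beta.\tag{4}$$

*Inverting the noise.* On one bit, the inverse of $T_\eta$ is $(1+a)\,\mathrm{Id}-a\,\mathrm{Flip}$. So the signed measure
$$M_z=\sum_{R\subseteq[L]}(1+a)^{L-|R|}(-a)^{|R|}\Lambda_{z^R}$$
has total mass $1$ and satisfies $\mathbb E_{z\sim\mathsf N_\eta(x)}M_z=\Lambda_x$. Moreover,
$$M_z\ge(1+a)^L\Big(\Lambda_z-\sum_{R\ne\emptyset}a^{|R|}\Lambda_{z^R}\Big),\qquad\sum_{R\ne\emptyset}(ea)^{|R|}\le e^{e/10}-1<0.32.$$
By (4), the negative part of $M_z$ has mass at most $e^{0.1}\cdot0.32\beta\le\beta/2$. Let $M_z^+$ be its positive part, normalized to have mass $1$. Then $\|M_z^+-M_z\|\le\beta$.

*Conditioning on the sign.* Since the noise is symmetric, the $\ell_1$ distance between the two laws equals
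$$2\,\mathbb E_{x\text{ uniform}}\Big\|\,\mathbb E_{z\sim\mathsf N_\eta(x)}\big[\mathbf 1\{\mathrm{sign}\,\sigma(z)=h\}\,(M_z^+-\Lambda_x)\big]\Big\|.$$
Let $r=\kappa\sqrt L/3\ge2\log N$. The probability that at least $r/2$ bits flip is at most $10^{-r/2}\le\beta$.

If $|\sigma(x)|>r$, the indicator is constant except with probability $\beta$. The inner norm is then at most $3\beta$.

If $|\sigma(x)|\le r$, then $|\sigma(z)|\le2r$ except with probability $\beta$. For such $z$, we have $p(z^R)=0=p(x)$ whenever $|R|\le r/2$. Hence
$$\|M_z-\Lambda_x\|\le2(1+a)^L\sum_{j>r/2}10^{-j}\le3\beta,$$
and the inner norm is at most $6\beta$. ∎

**Theorem 4.3.** *Let $\mathcal H$ be $K$-wise independent on $N$ points. Every interactive proof for the $(\alpha,\gamma)$-fit problem whose honest prover uses $s$ samples satisfies*
$$c+m\ge\frac{\alpha^4K}{C(1+s/N)\log^6N}.$$

*Proof.* Every interactive proof for the problem has $m\ge1$, so we may assume $K$ and $N$ are large.

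Draw $h\in\mathcal H$ from a $K$-wise uniform distribution. Independently for each point $i$, draw a block $z_i\in\{\pm1\}^L$ uniformly subject to $\mathrm{sign}\,\sigma(z_i)=h_i$. Any $K$ blocks are jointly uniform, so $z\in\{\pm1\}^{NL}$ is $K$-wise uniform. Draw $x\sim\mathsf N_\eta(z)$, and let $\mathcal D^x$ be the labeled distribution with bias $p(x_i)$ at point $i$.

*The distribution is usually a yes-instance.* Each value of $\sigma(z_i)$ has probability at most $1/\sqrt L$, and $\mathbb E|\sigma(x_i)-\sigma(z_i)|\le1$. Therefore
$$\Pr\big[h_i\sigma(x_i)<2\kappa\sqrt L\big]\le\Pr\big[|\sigma(z_i)|<3\kappa\sqrt L\big]+\frac1{\kappa\sqrt L}\le5\kappa.$$
By Markov's inequality, with probability at least $0.99$ this event occurs for at most an $\alpha/2$ fraction of the points. In that case $h$ has error at most $\alpha/4+\alpha/2\le\alpha$. So the honest protocol on $\mathcal D^x$ accepts with probability at least $0.66$.

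*The prover needs only $z$.* Let $P_z$ draw $s$ uniform points. By a Chernoff bound, no point occurs more than $k_0$ times, except with probability $N2^{-k_0}\le1/N$. It labels the copies of point $i$ using $M_{z_i}^+$, and runs the honest prover on the result.

Given $h$ and the points drawn, the blocks are independent. By Lemma 4.2, the joint law of $x$ and the prover's data changes by $O(1/N)$. So $P_z$ is accepted with probability at least $0.65$.

*Applying the simulation.* The verifier's samples can be generated with $mL$ queries to $x$. When $x$ is uniform, the biases $p(x_i)$ are independent with mean zero. By Fact 2.3, every prover is then accepted with probability at most $1/3+0.01$. So a hypothesis of Lemma 3.4 must fail:
$$mL>\frac K{C\log^2K}\qquad\text{or}\qquad c+\log K>\frac K{6CL\log^3K}.$$
To conclude, use $c+\log K\le(c+m)\log K$, $K\le N$, and $L=O(\alpha^{-4}(1+s/N)\log^2N)$. ∎

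**Theorem 4.4 (Formal Statement of Theorem 2).** *For $N=n2^n$ there is a property $\Pi$ of distributions on $2N$ elements such that:*

1. *Given an explicit rational $\mathcal D$, logspace-uniform $\mathsf{NC}$ circuits compute $\min\{d_{\rm TV}(\mathcal D,\Pi),\,1/(16n)\}$. In particular, they decide $\Pi$.*
2. *Consider any interactive proof that distinguishes $\mathcal D\in\Pi$ from $d_{\rm TV}(\mathcal D,\Pi)\ge1/5$. If its honest prover uses $s\ge N$ samples, then $(c+m)\,s=\Omega(N^2/\log^{11}N)$.*

*Proof.* Let $\mathcal X=\mathbb F_{2^n}\times[n]$ and $K=2^n/8$. Let $\mathcal H$ be the Reed–Solomon code of polynomials of degree less than $K$, with each symbol written as $n$ signs. This class is $K$-wise independent, and $\ln|\mathcal H|=(N\ln2)/8$. With $\alpha=1/(16n)$, define
$$\Pi=\{\mathcal D:\ d_{\rm TV}(\mathcal D,\mathcal D_h)\le\alpha\text{ for some }h\in\mathcal H\}.$$
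Then $d_{\rm TV}(\mathcal D,\Pi)=\big(\min_hd_{\rm TV}(\mathcal D,\mathcal D_h)-\alpha\big)_+$.

For part 1, suppose $d_{\rm TV}(\mathcal D,\mathcal D_h)\le2\alpha$. Each point at which $h$'s label is not strictly the more likely one contributes at least $1/N$ to the $\ell_1$ distance. So there are at most $4\alpha N=2^n/4$ such points, which is within the unique decoding radius.

The circuit takes the more likely label at each point, runs Berlekamp–Welch decoding, and computes the distance to the result. If decoding fails, it outputs the cap. Decoding reduces to solving linear systems over $\mathbb F_{2^n}$, which is in logspace-uniform $\mathsf{NC}$ [Mul87].

For part 2, note that $d_{\rm TV}(\mathcal D_p,\mathcal D_h)$ is the error of $h$ on $\mathcal D_p$. For large $n$, the protocol therefore solves the $(\alpha,1/4)$-fit problem. Apply Theorem 4.3 with $K=N/(8n)$. ∎

## 5 The Length of Certificates for SQ Algorithms

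### 5.1 A Compressed Certificate

**Proposition 5.1 (Upper Bound of Theorem 3).** *Let $\mathcal A$ be a deterministic algorithm that $\tau$-SQ learns $\mathcal G$ with $k\ge2$ queries, and let $m\ge C\log k/\tau^2$. Given a common random string, there is a one-message protocol with $2m$ verifier samples and*
$$c=O\Big(1+\frac{k\log k}{m\tau^2}\Big).$$
*With an honest prover who knows $\mathcal D$, the verifier outputs a valid hypothesis with probability at least $0.9$. With any prover, it outputs an invalid hypothesis with probability at most $0.01$.*

*Proof.* For a distribution $\mathcal E$, answer each query $q$ by rounding $\mathbb E_{\mathcal E}q+\mathcal N(0,\nu^2)$ to the nearest point of a grid of spacing $\tau/4$ in $[0,1]$. Let $Q_{\mathcal E}$ be the resulting law of the answer sequence. Choose $\nu=\Theta(\tau/\sqrt{\log k})$ so that, under $Q_{\mathcal D}$, all answers are $\tau/2$-accurate except with probability $10^{-4}$.

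Let $S$ be the empirical distribution of the verifier's first $m$ samples. The queries generated under $Q_{\mathcal D}$ are independent of $S$. So the chain rule gives
$$\mathbb E_S\,\mathrm{KL}(Q_{\mathcal D}\|Q_S)\le\frac k{8m\nu^2}.$$
The positive part of a log-likelihood ratio has mean at most $\mathrm{KL}+1$. Set $\lambda=10^4(1+k/(8m\nu^2))$. By Markov's inequality, a sequence $a\sim Q_{\mathcal D}$ satisfies $Q_{\mathcal D}(a)\le e^\lambda Q_S(a)$ except with probability $10^{-4}$.

The common string assigns to each sequence $a$ an independent uniform $U_a\in[0,1]$ and an independent hash of $c=\lceil\lambda\log e\rceil+10$ bits. The protocol is as follows.

1. The prover picks some $a$ with $U_a\le10Q_{\mathcal D}(a)$ and sends its hash.
2. The verifier lists all $a'$ with $U_{a'}\le10e^\lambda Q_S(a')$. It takes the first with a matching hash, and rejects if there is none.
3. As in [NK26], the verifier replays $\mathcal A$ on these answers. It accepts the output if every answer is within $3\tau/4$ of the empirical mean on its other $m$ samples.

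*Soundness:* The sequence in step 3 is independent of the second sample. With probability at least $0.99$, all $k$ empirical means are $\tau/4$-accurate. Any accepted answers are then $\tau$-accurate, so the output is valid.

*Completeness:* The prover finds a sequence except with probability $e^{-10}$. Each $a$ is chosen with probability at most $10Q_{\mathcal D}(a)$, independently of $S$. So the chosen sequence is $\tau/2$-accurate and on the list, except with probability $0.002$. The list has expected size at most $10e^\lambda$, so a false match has probability at most $0.01$. Step 3 then fails with probability at most $0.01$. ∎

### 5.2 An Algorithm with No Shorter Certificate

**Proposition 5.2 (Lower Bound of Theorem 3).** *For large $k$, some goal $\mathcal G$ is $(1/100)$-SQ learned by a deterministic algorithm with at most $k$ queries and has the following property. Let $1\le m\le\sqrt k/C$. If a $(c,m)$-protocol outputs a valid hypothesis with probability at least $2/3$ for every $\mathcal D$, with some prover, then $c=\Omega(k/m)$. This also holds with a common random string or a random oracle.*

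*Proof.* Let $\tau=1/100$, and choose a square $n=b^2$ with $k/4\le n\le k/3$.

*The algorithm.* It takes $n$ steps, grouped into $b$ epochs of $b$ steps each. A *path* consists of signs $a_1,\dots,a_n$ and integer thresholds $\theta_1,\dots,\theta_b\in[-n,n]$. At step $t$ of epoch $j$, the path visits the node $v_t=(\theta_1,\dots,\theta_j;\,a_1,\dots,a_{t-1})$. An example $x$ has a label $x_v\in\{-1,0,1\}$ at every node. Its *score* along a path is $Z_t(x)=\sum_{i\le t}a_ix_{v_i}$.

At the start of epoch $j$, the algorithm runs binary search on the queries $\mathbf 1\{Z_{(j-1)b}\ge\theta\}$, comparing each answer with $1/2$. This yields a threshold $\theta_j$ with
$$\Pr[Z_{(j-1)b}\ge\theta_j]\ge\tfrac12-\tau,\qquad\Pr[Z_{(j-1)b}\ge\theta_j+1]\le\tfrac12+\tau.\tag{5}$$
At step $t$, it queries the probabilities of $x_{v_t}=1$ and $x_{v_t}=-1$, and lets $a_t$ be the label with the larger answer. It outputs the path, after at most $3n\le k$ queries. Let $\mathcal G(\mathcal D)$ be the set of paths it can output under some $\tau$-accurate oracle.

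*The distribution.* Draw independent uniform $p_v\in[-1,1]$ for all nodes. To generate an example, draw independent signs $\xi_v$ of mean $p_v$. The example is *active* at step $t$ of epoch $j$ if it was active at all earlier steps and $Z_{t-1}\le\theta_j+10b$. Set $x_{v_t}=\xi_{v_t}$ if it is active, and $x_{v_t}=0$ otherwise.

Along a path, write $p_t=p_{v_t}$ and $M_t=\sum_{i\le t}a_ip_i$. For a fixed path, $\Pr[\sum_t|p_t|\le n/10]\le(e/10)^n$, and there are $2^n(2n+1)^b$ paths. So with probability at least $0.99$, every path has $\sum_t|p_t|\ge n/10$. Call this event $E$.

*Properties of valid paths.* Fix $p$ satisfying $E$, and a valid path. Call an example *typical* if $|\sum_{i\le t}a_i\xi_{v_i}-M_t|\le4b$ for all $t$. By Kolmogorov's maximal inequality, typical examples have probability at least $15/16$.

Typical examples stay active, by induction on the epoch. If they are active up to the start of epoch $j$, then (5) gives
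$$M_{(j-1)b}-4b-1\le\theta_j\le M_{(j-1)b}+4b.\tag{6}$$
Their scores during the epoch are then at most $M_{(j-1)b}+5b\le\theta_j+10b$.

It follows that $a_t$ has the wrong sign only if $|p_t|\le2\tau\cdot16/15$. Hence
$$M_n\ge\frac n{10}-\frac{64}{15}\tau n\ge\frac n{20}.\tag{7}$$
By (6), any example that is active at step $t$, typical or not, satisfies
$$Z_t(x)-M_t\le16b.\tag{8}$$

*A valid path is a large deviation.* Consider the verifier's $m$ examples. Let $n_t$ be the number active at step $t$, let $X_t$ be the sum of their labels there, and set $\hat p_t=X_t/(n_t+2)$. Applying (8) to each example at its last active step gives
$$\sum_ta_t(X_t-n_tp_t)\le16mb.$$
We may assume $m\le b/320$. Together with (7), this shows that on $E$ every valid path satisfies
$$\sum_ta_t(n_t+2)(p_t-\hat p_t)=2M_n-\sum_ta_t(X_t-n_tp_t)\ge\frac n{20}.\tag{9}$$

*The deviation is unlikely.* Remove the conditioning on $E$. Condition instead on the verifier's examples, its coins, and any common randomness. Whether an example is active at a node depends only on its labels at earlier nodes. So the likelihood factors over nodes, and the $p_v$ remain independent. Along any path, $(1+p_t)/2$ has a Beta distribution whose parameters sum to $n_t+2$, and $p_t$ has mean $\hat p_t$.

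Marchal and Arbel [MA17] proved that $\mathrm{Beta}(u,w)$ is sub-Gaussian with variance proxy $1/(4(u+w+1))$. So for a fixed path, the left side of (9) is centered and sub-Gaussian with variance proxy
$$\sum_t\frac{(n_t+2)^2}{n_t+3}\le n(m+2).$$
The path therefore satisfies (9) with probability at most $\exp(-n/(800(m+2)))$.

Under our conditioning, the verifier's output is determined by the prover's $c$ bits. A union bound gives
$$\frac23\le0.01+2^c\exp\Big(-\frac n{800(m+2)}\Big).$$
Thus $c=\Omega(k/m)$. ∎

## References

- [BHK+19] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.*, 2019.
- [BR14] M. Braverman, A. Rao. Information equals amortized communication. *IEEE Trans. Inf. Theory*, 2014.
- [CG18] A. Chiesa, T. Gur. Proofs of proximity for distribution testing. *ITCS*, 2018.
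- [ELB26] *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.* arXiv:2612.35578, 2026.
- [Eld16] S. Elder. Challenges in Bayesian adaptive data analysis. Preprint, 2016.
- [FK18] M. Forbes, Z. Kelley. Pseudorandom generators for read-once branching programs, in any order. *FOCS*, 2018.
- [GKR15] S. Goldwasser, Y. Kalai, G. Rothblum. Delegating computation: interactive proofs for muggles. *J. ACM*, 2015.
- [GRSY21] S. Goldwasser, G. Rothblum, J. Shafer, A. Yehudayoff. Interactive proofs for verifying machine learning. *ITCS*, 2021.
- [GW11] C. Gentry, D. Wichs. Separating succinct non-interactive arguments from all falsifiable assumptions. *STOC*, 2011.
- [HLV18] E. Haramaty, C. H. Lee, E. Viola. Bounded independence plus noise fools products. *SIAM J. Comput.*, 2018.
- [Hör83] L. Hörmander. *The Analysis of Linear Partial Differential Operators I.* Springer, 1983.
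- [HR24] T. Herman, G. Rothblum. Interactive proofs for general distribution properties. *FOCS*, 2024.
- [HR25a] T. Herman, G. Rothblum. How to verify any (reasonable) distribution property: computationally sound argument systems for distributions. *ICLR*, 2025.
- [HR25b] T. Herman, G. Rothblum. Proving natural distribution properties is harder than testing them. *FOCS*, 2025.
- [HU14] M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.
- [Kil92] J. Kilian. A note on efficient zero-knowledge proofs and arguments. *STOC*, 1992.
- [KMR17] P. Kothari, R. Meka, P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *STOC*, 2017.
- [KR15] Y. Kalai, R. Rothblum. Arguments of proximity. *CRYPTO*, 2015.
- [LRS15] J. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.
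- [MA17] O. Marchal, J. Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electron. Commun. Probab.*, 2017.
- [MS23] S. Mutreja, J. Shafer. PAC verification of statistical algorithms. *COLT*, 2023.
- [Mul87] K. Mulmuley. A fast parallel algorithm to compute the rank of a matrix over an arbitrary field. *Combinatorica*, 1987.
- [NK26] M. Ngo, M. P. Kim. Publicly-verifiable certificates for statistical algorithms. arXiv:2607.15528, 2026.
- [NST23] K. Nissim, U. Stemmer, E. Tsfadia. Adaptive data analysis in a balanced adversarial model. *NeurIPS*, 2023.
- [RVW13] G. Rothblum, S. Vadhan, A. Wigderson. Interactive proofs of proximity: delegating computation in sublinear time. *STOC*, 2013.
- [SU15] T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.
- [Tar08] G. Tardos. Optimal probabilistic fingerprint codes. *J. ACM*, 2008.
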